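# Online Joint Topology Identification and Signal Estimation at the Cramér–Rao and Kalman Limits for Non-Explosive Gaussian Streams with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal dependencies among time series are commonly inferred by fitting a vector autoregressive (VAR) model. With noisy and missing samples, the natural benchmarks are the Cramér–Rao bound for the coefficients and, for the signal, the Kalman filter that knows the model. This paper shows that one online algorithm reaches both for non-explosive, time-invariant Gaussian VAR models, including those with repeated unit roots. The process starts at rest, each entry is observed independently with known probability $\rho$, and the noise variances are known. After a polynomial burn-in that does not depend on the stability margin, the mean square error matrix at time $t$ exceeds the inverse Fisher information of the true model by a term of order $t^{-9/8}$, up to logarithms and polynomial factors in the problem size. The regret with respect to the Kalman filter is polylogarithmic in the horizon. The worst-case cost of missing data is also determined up to constants, for large enough networks and horizons. With noise variance $\sigma^2$, stability margin $\delta$, and slow Jordan blocks of size $k$, the minimax error per coefficient after $T$ samples is of order $[\sigma^2+(\rho+\delta)^{1-2k}]^2/(\rho^2T)$. For noiseless samples, it grows from $\rho^{-2}/T$ for well-damped networks to $\rho^{-4k}/T$ at the unit circle.

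## I. Introduction

A network of interacting time series is often summarized by a graph that records which series help to predict which others. In practice, sensors fail and packets are lost, so the graph must be learned from an incomplete stream. Many networks of interest also forget their past slowly or not at all: tanks integrate flows, consensus protocols preserve averages, and economic series share trends. A missing sample can then be far larger than the innovations that carry the information about the graph. It has to be reconstructed, and reconstruction in turn calls for a model.

Zaman, Lopez-Ramos, and Beferull-Lozano [1], building on [2], address this coupling with an online algorithm that alternates between imputation and regression. Their regret bound assumes bounded reconstruction errors and has a term that is linear in time. They leave open when the parameters and signals can be identified, and they suggest a combination with Kalman filtering. This paper asks how well any method can perform the two tasks, and whether an online algorithm can do that well.

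Regarding related work, consider first complete data. Least squares needs no stability margin [3], [4]. Its asymptotic behavior under unit roots is described in [5], and the Kalman predictor of a marginally stable system can be learned with polylogarithmic regret [6], [7].

With missing data, the likelihood can be evaluated by Kalman filtering and increased by iterative methods [8], [9], but it is not concave. The finite-sample guarantees in [10]–[14] instead concern bias-corrected moments of zero-imputed data. They require strict stability and hold up to constants. For transition matrices of norm at most $1-\delta$, the upper and lower error bounds in [13] carry the factors $\delta^{-2}$ and $\delta^{3/2}$, respectively. The recent bound in [14] grows with $(\sum_j\|A^j\|)^3$. To the best of our knowledge, no polynomial-time method was known to attain the Cramér–Rao bound uniformly up to the unit circle from incomplete data.

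The main differences between the present paper and [1] are:

- The benchmarks are statistical limits of the true model, rather than minimizers of a loss built from imputed values.
- Boundedness of the reconstruction error is proved, although the signals may grow polynomially.
- The model is Gaussian and time-invariant, so tracking is not addressed.

The contributions, which hold under assumptions A1–A3 below, are:

**C1.** An online algorithm with fixed polynomial complexity per sample that attains the Cramér–Rao bound of the true model, with constant one and an additive remainder of order $t^{-9/8}$ (Theorem 2).

**C2.** A polylogarithmic bound on the regret of its signal estimates with respect to the Kalman filter (Theorem 2).

**C3.** A lower bound, independent of the network size, on the fraction of Fisher information that survives noise and missing data (Theorem 1).

**C4.** A matching lower bound for arbitrary estimators. It gives the exact order of the minimax risk and of the weakest recoverable edge, for large enough networks and horizons (Theorem 3 and Corollary 1).

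Sec. II formulates the problem and Sec. III derives the algorithm. Sec. IV analyzes it, Sec. V gives the lower bound, and Sec. VI concludes the paper.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\|x\|_V^2\triangleq x^\top Vx$, and $\odot$ is the entrywise product. A quadratic form $Q(H)$ in a matrix $H$ is identified with the symmetric matrix that acts on $\mathrm{vec}(H)$. All signals vanish for $t\le0$.

## II. Model and Problem Formulation

Consider $N$ time series that follow the order-$P$ VAR model
$$y[t]=\sum_{p=1}^PA_py[t-p]+u[t]=Ag[t]+u[t],\qquad t=1,\dots,T,\tag{1}$$
where $A\triangleq[A_1,\dots,A_P]$ and $g[t]$ stacks $y[t-1],\dots,y[t-P]$. Let $a\triangleq\mathrm{vec}(A)$. The causality graph has an edge from $n'$ to $n$ if $(A_p)_{n,n'}\neq0$ for some $p$.

The noisy signal is $w[t]\triangleq y[t]+\epsilon[t]$. At time $t$, the learner receives a mask $m[t]\in\{0,1\}^N$ and the vector $o[t]$ of those entries $w_n[t]$ for which $m_n[t]=1$.

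With $F$ the companion matrix of $A$ and $E\triangleq[I_N,0,\dots,0]^\top$, the state obeys $g[t+1]=Fg[t]+Eu[t]$. For an integer $k\ge1$, $K\ge1$, and $0\le\delta\le1/2$, let $\mathcal A(k,K,\delta)$ be the set of all $A$ such that
$$F=B+Z,\quad BZ=ZB,\quad Z^k=0,\quad\|Z\|\le K,\quad\|B^j\|\le K(1-\delta)^j\ \ \forall j\ge0.\tag{2}$$

**Remark 1.** By the Jordan decomposition, every VAR model with spectral radius at most one belongs to $\mathcal A(k,K,0)$ for some $K$. Here $k$ is the size of its largest Jordan block on the unit circle, or one if there is none. For $P=k=K=1$, the class is $\{\|A\|\le1-\delta\}$.

Let $\mathcal I_t$ be the Fisher information about $a$ in the observations up to time $t$. Then $\mathcal I_t^{-1}$ is the Cramér–Rao bound on the covariance of unbiased estimators. The information in complete, noiseless data is
$$\mathcal I_t^{\rm full}(H)=\sum_{s=1}^t\|H\|_{s-1}^2,\qquad\|H\|_t^2\triangleq\mathrm{tr}(H\Gamma_tH^\top),\qquad\Gamma_t\triangleq\sum_{i=0}^{t-1}F^iEE^\top(F^i)^\top,\tag{3}$$
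and $\mathcal I_t\preceq\mathcal I_t^{\rm full}$ by data processing.

The benchmark for the signal is the Kalman estimate $y^{\rm KF}[t]$, the conditional mean of $y[t]$ given the observations up to time $t$ under the true model. The cost of noise and missing data will be expressed through
$$v\triangleq\sigma^2+(\rho+\delta)^{-(2k-1)},\tag{4}$$
where $\sigma^2$ is the noise variance and $\rho$ is the observation probability.

## III. Online Signal Reconstruction and Topology Inference

The algorithm has three stages that run concurrently. Its parameters are
$$\Lambda\triangleq\lceil N(1+\sigma)\rho^{-1}\log^3T\rceil,\quad L_1\triangleq\Lambda^2,\quad L_2\triangleq\Lambda^4,\quad\bar B\triangleq\Lambda^{4k+9},\quad\ell\triangleq\Lambda^{4k+3},$$
and $t_0\triangleq\Lambda^{c_0}$, where $c_0$ is a sufficiently large integer that depends only on $k$.

### A. Coarse reconstruction

Given a prediction $p[t]$ computed from past observations, let $d[t]\triangleq w[t]-p[t]$ and
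$$z_n[t]\triangleq p_n[t]+\frac{m_n[t]}{\rho}d_n[t],\qquad\chi_n[t]\triangleq\sigma^2+\frac{1-\rho}{\rho^2}m_n[t]d_n^2[t].\tag{5}$$
Both quantities are observable. The first is the augmented inverse-probability-weighted observation of [15].

Each node predicts its own signal by ridge regression over a delayed sliding window. With $\phi_n[t]\triangleq(z_n[t-1],\dots,z_n[t-L_1])^\top$, set $p_n[t]\triangleq b_n[t]^\top\phi_n[t]$, where
$$b_n[t]\triangleq\arg\min_b\sum_{s=t-L_1-L_2}^{t-L_1-1}\big(z_n[s]-b^\top\phi_n[s]\big)^2+\frac{L_2\bar B^2}{\rho^2}\|b\|^2.\tag{6}$$
The delay fixes $b_n[t]$ before the masks of the last $L_1$ instants are drawn. This keeps the feedback loop stable.

### B. A pilot estimate of the topology

Let $\hat g[t]$ stack $z[t-1],\dots,z[t-P]$, and let $D[t]$ be the diagonal matrix that stacks $\chi[t-1],\dots,\chi[t-P]$. The pilot estimate applies the diagonal correction of [10] to the reconstructed data:
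$$\bar A[t]\triangleq\Big(\sum_{s\le t}z[s]\hat g^\top[s]\Big)\hat\Phi^{-1}[t],\qquad\hat\Phi[t]\triangleq\sum_{s\le t}\big(\hat g[s]\hat g^\top[s]-D[s]\big).\tag{7}$$

### C. Refinement by local likelihoods

For a candidate $A'$ and a vector $x$, consider the model on the window $[t-\ell,t]$ with coefficients $A'$, initial state $g[t-\ell]=x$, and the given masks. In this model, let $\mu_t(A',x)$ be the conditional mean of $y[t]$ given $o[t-\ell],\dots,o[t]$.

The law of $o[t]$ given $o[t-\ell],\dots,o[t-1]$ is Gaussian, with mean $\nu_t$ and covariance $\Sigma_t$. Denote its log-density at $o[t]$ by $\lambda_t(A',x)$, its score by $\psi_t\triangleq\nabla_{a'}\lambda_t$, and its Fisher information by
$$J_t(H)\triangleq\|\Sigma_t^{-1/2}\partial_H\nu_t\|^2+\tfrac12\|\Sigma_t^{-1/2}(\partial_H\Sigma_t)\Sigma_t^{-1/2}\|_F^2.\tag{8}$$
Here $\partial_H$ is the derivative with respect to $A'$ along $H$, with $x$ held fixed. A Kalman filter and its derivative, run over the window, provide all these quantities.

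They are evaluated at $\bar A_t\triangleq\bar A[t-\ell-1]$ and at the vector $x_t$ that stacks $p[t-\ell-1],\dots,p[t-\ell-P]$. The final estimate is
$$\hat a[t]\triangleq\hat J^{-1}[t]\sum_{s=t_0}^t\big(J_s(\bar A_s,x_s)\,\mathrm{vec}(\bar A_s)+\psi_s(\bar A_s,x_s)\big),\qquad\hat J[t]\triangleq\sum_{s=t_0}^tJ_s(\bar A_s,x_s).\tag{9}$$
This is a recursive form of Le Cam's one-step estimator [16, Sec. 5.7], related to recursive prediction-error methods [17].

> **Procedure 1.** Input: $P,k,\rho,\sigma,T$. For $t=1,\dots,T$:
> 1. Compute $p[t]$ via (6).
> 2. Receive $m[t]$ and $o[t]$, and update (5) and (7).
> 3. If $t<t_0$, output $\hat y[t]=p[t]$.
> 4. Otherwise, output $\hat y[t]=\mu_t(\bar A_t,x_t)$ and $\hat a[t]$ from (9).

The inverse of a singular matrix is read as zero. The entries of $p$, $\hat y$, and $\hat a$ are clipped to $[-T^{k+1},T^{k+1}]$. Only finite windows and running sums are stored, so the memory and the number of arithmetic operations per sample are polynomial in $\Lambda$ and $P$. Neither $K$ nor $\delta$ is needed.

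## IV. Performance Analysis

This section states the assumptions and six lemmas. These are followed by a bound on the Fisher information and by the main theorem.

- **A1.** *Gaussian model:* the vectors $u[t]\sim\mathcal N(0,I)$ and $\epsilon[t]\sim\mathcal N(0,\sigma^2I)$, $t\ge1$, are mutually independent, and $\sigma\ge0$ is known.
- **A2.** *Random masks:* the $m_n[t]$ are i.i.d. Bernoulli with known mean $\rho\in(0,1]$, independent of $u$ and $\epsilon$.
- **A3.** *Non-explosive dynamics:* $A\in\mathcal A(k,K,\delta)$, where $\delta=0$ is allowed.

Throughout, $C$ denotes positive constants that depend only on $(P,k,K)$, and $c$ denotes exponents that depend only on $k$. Both may change between occurrences. Except in Lemma 1 and Theorems 1 and 3, we assume $T\ge C$ and $T\ge\Lambda^c$ for sufficiently large $C$ and $c$. This holds once $T$ exceeds a polynomial in $N(1+\sigma)/\rho$.

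An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-q})$ for every fixed $q$, uniformly over the models and indices considered. We write $X\prec R$ if $|X|\le\Lambda^cR$ w.o.p. A variable is *negligible* if, for every $q$, it is at most $T^{-q}$ in magnitude w.o.p. It is *tame* if each of its $L^q$ norms is $O(T^C)$. For tame variables, exceptional events contribute $O(T^{-q})$ to expectations.

Let $\mathcal F_t$ be generated by $(u,\epsilon,m)$ up to time $t$. The following standard facts will be used.

- **F1.** If $X_s$ is $\mathcal F_s$-measurable and tame, and $X_s\prec R$ with $R\ge T^{-C}$, then $\sum_{s\le t}(X_s-\mathbb E[X_s|\mathcal F_{s-L}])\prec R\sqrt{Lt}$. To see this, truncate at $\Lambda^cR$ and apply Azuma's inequality in each residue class modulo $L$. By Markov's inequality, the truncation changes the conditional means negligibly.
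- **F2** [18, Th. 1]. Let $\zeta_s$ be martingale differences bounded by $R$, let $\phi_s$ be predictable, and let $V=\kappa I+\sum\phi_s\phi_s^\top$. With probability at least $1-e^{-x}$, $\|\sum\phi_s\zeta_s\|_{V^{-1}}^2\le R^2(\log\det(V/\kappa)+2x)$.
- **F3** (Anderson [19]). For a centered Gaussian vector $X$ and a fixed $b$, $\|X+b\|$ stochastically dominates $\|X\|$.
- **F4** (Rosenthal, see [20]; Freedman [21]). A martingale $\sum X_s$ with predictable variation $V$ satisfies $\mathbb E(\sum X_s)^4\le C(\mathbb EV^2+\sum\mathbb EX_s^4)$. If $|X_s|\le R$, then $\Pr(|\sum X_s|\ge x,\,V\le V_0)\le2\exp(-x^2/(2V_0+2Rx))$.

Let $\xi[t]\triangleq z[t]-y[t]=\epsilon[t]+\zeta[t]$, where $\zeta_n[t]\triangleq(m_n[t]/\rho-1)d_n[t]$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the whole sequence $u$. Given $\mathcal G_{t-1}$, the entries of $\xi[t]$ are independent and centered, and $\xi_n^2[t]-\chi_n[t]$ is centered. Hence, for any $A$ and any causal predictor $p$ with finite moments,
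$$\mathbb E\big[\hat g[t]\hat g^\top[t]-D[t]\,\big|\,\mathcal G_{t-P-1}\big]=g[t]g^\top[t],\qquad\mathbb E\big[z[t]\hat g^\top[t]\,\big|\,\mathcal G_{t-P-1}\big]=y[t]g^\top[t].\tag{10}$$
In particular, $Y[t]\triangleq(z[t]-A\hat g[t])\hat g^\top[t]+AD[t]$ is centered given $\mathcal F_{t-P-1}$.

The lemmas below hold under A1–A3.

**Lemma 1.**

(a) $\|F^j\|\le C(j+1)^{k-1}(1-\delta)^j$, $\ \Gamma_P\succeq I/C$, and $\sum_{j<M}F^j(F^j)^\top\preceq C\,\Gamma_{M+P}$.

(b) $\Gamma_t\preceq C(t/M)^{2k-1}\Gamma_M$ for $2(P+k)\le M\le t$.

(c) For every $L\ge k$, there are matrices $W_j$, $L<j<2L+P$, with $\|W_j\|\le C/L$, such that each entry of $y[t]-\sum_jW_jy[t-j]$ has variance at most $C\min(L,1/\delta)^{2k-1}$.

*Proof:* See Appendix A.

**Lemma 2.** W.o.p., $|w_n[t]-p_n[t]|\le\bar B$ for all $n$ and all $t\le T$.

*Proof:* See Appendix B.

A superscript $\circ$ will denote evaluation at the true pair $(A,g[t-\ell])$. Let $\psi_t^*$ and $J_t^*$ be the score and information, at $A$, of $o[t]$ given the masks and *all* earlier observations. Thus $\mathcal I_t=\sum_{s\le t}\mathbb EJ_s^*$. Let $\mathcal U\triangleq\{A':\|A'-A\|_F\le\ell^{-k-1}\}$.

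**Lemma 3.** Let $\ell<t\le T$.

(a) Set $x=g[t-\ell]$ and measure multilinear maps in the norm $\|\cdot\|_t$. The derivatives of $\lambda_t$ of orders one to three, the form $J_t$, and the first derivatives of $J_t$ and $\mu_t$ are all $\prec1$. This holds simultaneously for all $A'\in\mathcal U$ with $\|A'-A\|_t\le1$.

(b) If $A'\in\mathcal U$ is $\mathcal F_{t-\ell-1}$-measurable, replacing $g[t-\ell]$ by $x_t$ changes $\mu_t$, $\psi_t$, and $J_t$ negligibly. The differences $\mu_t^\circ-y^{\rm KF}[t]$, $\psi_t^\circ-\psi_t^*$, and $J_t^\circ-J_t^*$ are tame and negligible.

(c) There are quadratic forms $0\preceq Q,\mathcal R\preceq\Lambda^cI$, independent of $t$, such that
$$Q_t(H)\triangleq\mathbb EJ_t^\circ(H)=Q(H)+\sum_{0\le i<t-\ell-1}\mathcal R(HF^i).$$

*Proof:* See Appendix C.

**Lemma 4.** Let $X_s(H)$ be either $\|Hg[s]\|^2$ or $J_s^\circ(H)$, and let $\ell<M\le t\le T$. W.o.p., for all $H$,
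$$\sum_{M<s\le t}X_s(H)\ge(t-M)\,\mathbb EX_M(H)-\Lambda^c\sqrt{Mt}\,\|H\|_M^2.$$

**Lemma 5.** For $\Lambda^c\le t\le T$, we have $\|\bar A_t-A\|_t\prec t^{-1/2}$.

**Lemma 6.** Let $G_j=\sum_{i<j}\mathsf F^i\Sigma(\mathsf F^i)^\top$ be $n\times n$ matrices. Suppose that $\alpha I\preceq\Sigma\preceq T^CI$ with $\alpha\ge1/T$, and that $\|\mathsf F^i\|\le T^C$ for $i\le T$. Then, for $2\le M\le t$,
$$0\preceq G_M^{-1}-G_t^{-1}\preceq\frac{Cn\log T}{\alpha M}I.$$

*Proof of Lemmas 4–6:* See Appendix D.

Lemma 6 takes the place of mixing. Near the unit circle, the empirical information need not concentrate, but its inverse will be shown to do so.

**Theorem 1.** Under A1–A3, for all $N$ and all $t>P$,
$$\mathcal I_t\succeq\frac{\rho^2}{Cv^2}\,\mathcal I_t^{\rm full},\qquad\text{and hence}\qquad\mathcal I_t^{-1}\preceq\frac{Cv^2}{\rho^2t}I.\tag{11}$$

*Proof:* We apply the information inequality to a statistic built from an oracle predictor. In this proof only, let $p[s]=\sum_jW_jz[s-j]$ in (5). The $W_j$ come from Lemma 1(c) with $L=\lceil C_1/\rho\rceil$ and $C_1\ge P+k$. Then
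$$d[s]=\Big(w[s]-\sum_jW_jw[s-j]\Big)-\sum_jW_j\zeta[s-j].$$

Let $\kappa\triangleq\max_{n,\,s\le t}\mathbb Ed_n^4[s]<\infty$. An entry of the last sum is a martingale $\sum_i\theta_i\zeta_i$ indexed by node–time pairs, with $\sum\theta_i^2\le C/L$ and $|\theta_i|\le C/L$. Since $\mathbb E(m/\rho-1)^2\le\rho^{-1}$ and $\mathbb E(m/\rho-1)^4\le\rho^{-3}$, F4 bounds its fourth moment by
$$C\big[(\rho L)^{-2}+(\rho L)^{-3}\big]\kappa.$$
Fix $C_1$ so that this is at most $\kappa/16$. The first term of $d[s]$ has Gaussian entries of variance at most $Cv$. Therefore $\kappa\le Cv^2+\kappa/2$, which gives $\kappa\le Cv^2$.

Fix $H$, and let $X_s\triangleq\mathrm{tr}(H^\top Y[s])$ and $X\triangleq\sum_{s\le t}X_s$. Let $i$ index the entries of $(\xi[s],\dots,\xi[s-P])$, and put
$$\Omega\triangleq[I,-A]^\top[0,H],\qquad\gamma\triangleq[I,-A]^\top Hg[s]+[0,H]^\top u[s].$$
Expanding $Y[s]$ gives
$$X_s=u^\top[s]Hg[s]+\sum_i\gamma_i\xi_i+\sum_{i\ne j}\Omega_{ij}\xi_i\xi_j+\sum_i\Omega_{ii}(\xi_i^2-\chi_i).$$

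The predictor uses only lags larger than $P$, so the pairs $(\xi_i,\chi_i)$ are independent given $\mathcal G_{s-P-1}$. The conditional variance $q_i$ of $\xi_i$ is at most $\mathbb E[d_i^2|\mathcal G_{s-P-1}]/\rho$, and so $\mathbb Eq_i^2\le Cv^2/\rho^2$. For positive times,
$$\xi_i^2-\chi_i=\epsilon_i^2-\sigma^2+(m_i/\rho-1)(2\epsilon_id_i-d_i^2),$$
which has second moment at most $Cv^2/\rho$.

Since $\gamma$ is Gaussian, the Cauchy–Schwarz inequality yields $\mathbb E\gamma_i^2q_i\le C(v/\rho)\mathbb E\gamma_i^2$. It also yields $\mathbb Eq_iq_j\le Cv^2/\rho^2$. Together with $\|\Omega\|_F\le C\|H\|_F$ and $v\ge1/C$, these bounds give
$$\mathbb EX_s^2\le C(v/\rho)^2\big(\|H\|_{s-1}^2+\|H\|_F^2\big).$$
The $X_s$ are orthogonal within each residue class modulo $P+1$. By Lemma 1(a), $\mathcal I_t^{\rm full}\succeq tI/C$. Thus $\mathbb EX^2\le C(v/\rho)^2\mathcal I_t^{\rm full}(H)$.

With $A$ and the $W_j$ held fixed, $X$ is a function of the masks and a polynomial in the observations. By (10), its mean under another model $A'$ is $\mathrm{tr}(H^\top(A'-A)\sum_s\mathbb E_{A'}g[s]g^\top[s])$. The derivative of this mean at $A$ along $H$ is $\mathcal I_t^{\rm full}(H)$. The information inequality gives $\mathcal I_t^{\rm full}(H)^2\le\mathbb EX^2\cdot\mathcal I_t(H)$, which proves (11). ∎

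The main result follows.

**Theorem 2.** Under A1–A3, there are $C=C(P,k,K)$ and $c=c(k)$ such that, if $T\ge C$ and $\Lambda^c\le t\le T$, Procedure 1 satisfies
$$\mathbb E(\hat a[t]-a)(\hat a[t]-a)^\top\preceq\mathcal I_t^{-1}+\Lambda^ct^{-9/8}I\tag{12}$$
and
$$\sum_{s=1}^T\Big(\mathbb E\|\hat y[s]-y[s]\|^2-\mathbb E\|y^{\rm KF}[s]-y[s]\|^2\Big)\le\Lambda^c.\tag{13}$$
The left-hand side of (12) is also bounded by $\Lambda^c\mathcal I_t^{-1}$.

*Proof:* Let $S\triangleq\sum_{s=t_0}^t\psi_s^*$ and $J\triangleq\sum_{s=t_0}^tJ_s^*$. Given the masks, $S$ is a martingale with predictable variation $J$. Hence $\mathbb ESS^\top=\mathbb EJ\preceq\mathcal I_t$.

*Step 1: the information is nondegenerate.* Theorem 1, Lemma 1(b), and $v/\rho\le\Lambda^c$ give the lower bound in
$$\Lambda^{-c}s\|\cdot\|_s^2\preceq\mathcal I_s\preceq sQ_s+\Lambda^cI,\qquad s>\ell.\tag{14}$$
The upper bound follows from Lemma 3(b), the monotonicity of $Q_s$, and $\mathcal I_\ell\preceq\mathcal I_\ell^{\rm full}\preceq\Lambda^cI$. Consequently, $Q_s\succeq\Lambda^{-c}\|\cdot\|_s^2$ once $s\ge\Lambda^c$.

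Apply Lemma 4 with $M=\lceil t/\Lambda^{c'}\rceil$, where $c'$ is large enough that the error term is at most half of the main term. We may assume $M\ge t_0$. Lemmas 1(b) and 3(b) then show that, w.o.p.,
$$J\succeq\Lambda^{-c}t\|\cdot\|_t^2.\tag{15}$$

*Step 2: a sharp bound on its inverse.* Now take $M=\lceil\sqrt t\rceil\ge t_0$ and $\alpha=M^{-1/2}$, and define
$$G_j(H)\triangleq\sum_{i<j}\big(\mathcal R(HF^i)+\alpha\|HF^i\|_F^2\big).$$
These are Gramians of the linear map $H\mapsto HF$, so Lemma 6 applies in dimension $N^2P$. With $G\triangleq G_{M-\ell-1}$ and $G'\triangleq G_t$, it gives $\|G^{-1}-G'^{-1}\|\le\Lambda^c\alpha$.

By Lemmas 1(a) and 3(c) and Step 1,
$$Q_M\preceq Q+G\preceq(1+\Lambda^c\alpha)Q_M,\qquad Q_t\preceq Q+G'.$$
Moreover,
$$(Q+G)^{-1}-(Q+G')^{-1}=\big[I-(Q+G)^{-1}Q\big](G^{-1}-G'^{-1})\big[I-Q(Q+G')^{-1}\big],$$
and both brackets have norm at most $\Lambda^c$. It follows that $Q_M^{-1}\preceq Q_t^{-1}+\Lambda^ct^{-1/4}I$.

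Lemma 4 gives $J\succeq t(1-\Lambda^ct^{-1/4})Q_M$ w.o.p., and (14) gives $\mathcal I_t\preceq(t+\Lambda^c)Q_t$. Combining these three bounds, w.o.p.,
$$J^{-1}\preceq\mathcal I_t^{-1}+\Lambda^ct^{-5/4}I.\tag{16}$$

*Step 3: expansion of the estimator.* Let $\Delta_s\triangleq\mathrm{vec}(\bar A_s-A)$. The exponents in Lemma 5 do not involve $t_0$. We can therefore choose $c_0$ so that, w.o.p., $\bar A_s\in\mathcal U$ and $\|\Delta_s\|_s\le1$ for all $s\ge t_0$. By Lemmas 3 and 5 and Taylor's theorem,
$$\psi_s(\bar A_s,x_s)+J_s(\bar A_s,x_s)\Delta_s=\psi_s^*+(\nabla^2\lambda_s^\circ+J_s^\circ)\Delta_s+r_s.$$
Here $r_s\prec1/s$ in the dual norm of $\|\cdot\|_s$, and hence in that of $\|\cdot\|_t$.

The middle term is $\prec s^{-1/2}$. It is centered given $\mathcal F_{s-\ell-1}$, because the Fisher information is minus the expected Hessian. Setting it to zero when $\|\Delta_s\|_s>1$ preserves this property and makes it tame. By F1, applied over dyadic ranges of $s$, its sum is $\prec1$.

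In the same norms, $\hat J[t]-J\prec\sqrt t$ by Lemmas 3 and 5. Also $S\prec\sqrt t$, by F1 applied to $\psi_s^\circ$. Substituting into (9) and using (15),
$$\|\hat a[t]-a-J^{-1}S\|_t\prec t^{-1},\qquad\|S\|_{J^{-1}}\prec1.\tag{17}$$
In particular, $\mathbb E\|\hat a[t]-a\|_t^2\le\Lambda^c/t$, since clipping makes $\hat a[t]$ tame. Because $\mathcal I_t\preceq t\|\cdot\|_t^2$, this proves the last assertion of the theorem.

*Step 4: the constant is one.* Fix a unit vector $e$ and let $h\triangleq\mathcal I_t^{-1}e$. Let $\mathcal E$ be the overwhelming event on which (15)–(17) hold. On $\mathcal E$,
$$|e^\top J^{-1}S-h^\top S|^2\le\Lambda^c\varrho,\qquad\varrho\triangleq\|J^{-1}e-h\|_J^2\le h^\top Jh-e^\top h+\Lambda^ct^{-5/4},$$
where the last inequality uses (16). Since $\mathbb Eh^\top Jh\le h^\top\mathcal I_th=e^\top h$, we obtain $\mathbb E[\varrho\,\mathbf 1_{\mathcal E}]\le\Lambda^ct^{-5/4}$. Therefore,
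$$\mathbb E\big(e^\top(\hat a[t]-a)-h^\top S\big)^2\le\Lambda^ct^{-5/4}.\tag{18}$$
Finally, $\mathbb E(h^\top S)^2\le e^\top\mathcal I_t^{-1}e\le\Lambda^c/t$. The triangle inequality in $L^2$ now yields (12).

*Step 5: the signal.* By the orthogonality principle, the left-hand side of (13) equals $\sum_s\mathbb E\|\hat y[s]-y^{\rm KF}[s]\|^2$. For $s<t_0$, each term is at most $\mathbb E\|p[s]-y[s]\|^2\le\Lambda^c$ by Lemma 2. For $s\ge t_0$, Lemmas 3 and 5 give $\|\hat y[s]-y^{\rm KF}[s]\|\prec s^{-1/2}$. These variables are tame, so summing proves (13). ∎

**Remark 2.** Suppose that $T$ grows while $N$, $\rho$, and $\sigma$ stay fixed. For every linear combination of coefficients whose Cramér–Rao bound is of order $1/T$, (12) shows that the mean square error is at most $1+o(1)$ times that bound. This remains true if the model approaches the unit circle as $T$ grows. Along unit-root directions the bound can be much smaller than $1/T$. There, the theorem matches it only within the factor $\Lambda^c$.

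## V. The Cost of Missing Data

The Cramér–Rao bound concerns unbiased estimators. The next result applies to all estimators, and shows that the worst-case order in (11) cannot be improved.

**Theorem 3.** Assume A1 and A2. There are $K_0$ and $N_0$, depending only on $(P,k)$ and with $K_0=1$ if $P=1$, such that the following holds for $K\ge K_0$, $N\ge N_0$, and $T\ge Nv^2/\rho^2$.

(a) Every estimator satisfies
$$\sup_{A\in\mathcal A(k,K,\delta)}\mathbb E\|\hat A-A\|_F^2\ge\frac{N^2v^2}{C\rho^2T}.$$

(b) Every estimator of the graph errs with probability at least $1/2$ on some $A\in\mathcal A(k,K,\delta)$ whose in-degrees are at most $C$ and whose nonzero coefficients have magnitude at least $C^{-1}(v/\rho)\sqrt{\log N/T}$.

*Proof:* See Appendix E.

**Corollary 1.** Under A1–A3, let $K\ge K_0$, $N\ge N_0$, and $T\ge\max(C,\Lambda^c)$. Up to factors that depend only on $(P,k,K)$,
$$\inf_{\hat A}\ \sup_{A\in\mathcal A(k,K,\delta)}\frac{\mathbb E\|\hat A-A\|_F^2}{N^2}\asymp\frac{\big[\sigma^2+(\rho+\delta)^{-(2k-1)}\big]^2}{\rho^2T},$$
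and Procedure 1 attains this rate. Moreover, suppose that each edge has a coefficient of magnitude at least $a_{\min}\ge C(v/\rho)\sqrt{\log N/T}$. Then thresholding $\hat a[T]$ at $a_{\min}/2$ recovers the graph with probability at least $0.99$.

*Proof:* The first claim follows from Theorems 1–3. For the second, take $t=T$ and a coordinate vector $e$ in Step 4 above. By Markov's inequality, outside an event of probability $\Lambda^cT^{-1/4}$, both $\varrho$ and the squared difference in (18) are at most $1/T$. In that case, (11) and (16) give
$$h^\top Jh\le2\varrho+2e^\top J^{-1}e\le\frac{Cv^2}{\rho^2T}.$$
By (14) and Lemma 3, the increments of $h^\top S$ are $\prec1/T$. Truncate and recenter them as in F1. Freedman's inequality then bounds $|h^\top S|$ by $C(v/\rho)\sqrt{\log N/T}$, outside a further event of probability $1/(200N^2P)$. A union bound over the $N^2P$ coordinates completes the proof. ∎

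The rate has a simple interpretation. An edge is measured through pairs of observations, which accounts for $\rho^{-2}$. Each member of a pair is blurred by the slow part of the signal. In the worst case, that part can be reconstructed only with error variance of order $v$, which accounts for $v^2$.

## VI. Conclusions

For non-explosive Gaussian VAR models with noisy, randomly missing samples, one online procedure reaches the Cramér–Rao bound for the topology, up to an $o(1/T)$ term, and has polylogarithmic regret with respect to the Kalman filter. For noiseless samples, the worst-case cost of missing data rises from $\rho^{-2}$ to $\rho^{-4k}$ as the stability margin vanishes.

The polynomials in the window lengths and the burn-in have high degree, and no numerical performance is claimed. The procedure does not exploit sparsity, so it does not cover the regime $T<N$ treated for stable models in [12], [13]. Time-varying topologies, unknown variances, and dependent masks are not addressed.

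## Appendix A: Proof of Lemma 1

(a) The first bound follows by expanding $(B+Z)^j$. The map from $(y[1],\dots,y[t])$ to $(u[1],\dots,u[t])$ has norm at most $1+\sum_p\|A_p\|\le C$. Hence the covariance of the former is at least $I/C$, and in particular $\Gamma_P\succeq I/C$. Finally, $\sum_{j<M}F^j\Gamma_P(F^j)^\top\preceq P\,\Gamma_{M+P}$.

(b) For $k\le L\le i$, there are weights $\theta_0,\dots,\theta_{L-1}$ such that
$$\sum_j\theta_jf(j)=f(i)\ \text{ for all polynomials } f \text{ of degree}<k,\qquad|\theta_j|\le\frac CL\Big(\frac iL\Big)^{k-1}.\tag{19}$$
To obtain them, use Lagrange interpolation at the nodes $j_0+l\lfloor L/k\rfloor$, $0\le l<k$, and average over $0\le j_0<\lfloor L/k\rfloor$.

For $0\le j\le i$, the matrix $F^jB^{i-j}=\sum_{l<k}\binom jlB^{i-l}Z^l$ is a polynomial in $j$ of degree less than $k$. Thus $F^i=\sum_j\theta_jF^jB^{i-j}$, and for every $x$,
$$\|x^\top F^i\|^2\le\frac CL\Big(\frac iL\Big)^{2k-2}\sum_{j<L}\|x^\top F^j\|^2.$$
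Take $L=M-P$, sum over $L\le i<t$, and apply (a).

(c) Take $i=2L$ in (19) and reflect the index. This gives weights $|\theta_j'|\le C/L$, $L<j\le2L$, with $\sum_j\theta'_jf(j)=f(0)$. The coefficient of $u[t-i]$ in $g[t+1]-\sum_j\theta'_jB^jg[t+1-j]$ is
$$\Big(F^i-\sum_{j\le i}\theta'_jB^jF^{i-j}\Big)E.$$
It vanishes for $i\ge2L$, and its norm is at most $C(i+1)^{k-1}(1-\delta)^i$ otherwise. The first block row defines the $W_j$. Summing the squared norms gives the variance bound. ∎

## Appendix B: Proof of Lemma 2

Condition on $(u,\epsilon)$, and assume that all their entries are at most $\Lambda$ in magnitude, which holds w.o.p. Then $|w_n[t]|\le T^{k+1}$, so clipping can only reduce the prediction error. The node index is dropped.

*Scalar recurrences.* We first show the following for integers $h\ge1$ and $ChN\log T\le L\le T$. There is a deterministic vector $(\theta_j)_{h\le j<h+L}$ such that
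$$\|\theta\|^2\le\frac{CN\log T}{L},\qquad\Big|w[t]-\sum_j\theta_jw[t-j]\Big|\le C\Lambda^2L^{k+1}\quad\forall t\le T.\tag{20}$$
The argument adapts the volume-doubling idea of [6].

Let $f_j\triangleq\mathrm{vec}(F^j)$ and $V_j\triangleq T^{-2k}I+\sum_{i<j}f_if_i^\top$. The $f_j$ span at most $NP$ dimensions, so
$$\sum_{j=1}^L\log\big(1+\|f_j\|^2_{V_j^{-1}}\big)=\log\frac{\det V_{L+1}}{\det V_1}\le CN\log T.$$
Hence some $j\le L$ has $\|f_j\|^2_{V_j^{-1}}\le\eta^2\triangleq CN\log T/L$. With $x=V_j^{-1}f_j$,
$$f_j=\sum_{i<j}(f_i^\top x)f_i+T^{-2k}x,\qquad\sum_{i<j}(f_i^\top x)^2+T^{-2k}\|x\|^2\le\eta^2.$$
In other words, $\|F^j-\sum_{i=1}^j\beta_iF^{j-i}\|_F\le T^{-k}$ for some $\beta$ with $\|\beta\|\le\eta\le1$. Apply this matrix to $g[t+1-j]$, whose norm is at most $CT^k\Lambda^2$. The innovations and noise of the last $j$ instants contribute at most $C\Lambda^2L^{k+1}$. This proves (20) for $h=1$.

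For general $h$, let $\beta(X)=\sum_i\beta_iX^i$, and let $q(X)$ be the Taylor polynomial of degree $h-1$ of $1/(1-\beta(X))$. Its coefficients have $\ell_1$ norm at most $1/(1-\sqrt h\,\eta)\le2$. Then $q(1-\beta)=1-\theta$, where $\theta$ is the part of $q\beta$ of degree at least $h$. This at most doubles both the norm and the residual.

*The closed loop.* Let $\tau$ be the first time at which $|w-p|>\bar B$. The event $\{s<\tau\}$ depends only on masks before $s$. Replace $\zeta[s]$ by $\zeta[s]\mathbf 1\{s<\tau\}$, and $z$ by $w+\zeta$. Predictions up to time $\tau$ are unchanged, and the $\zeta[s]$ are now martingale differences bounded by $R\triangleq\bar B/\rho$. It suffices to show that, w.o.p., all predictions formed from the modified $z$ have error at most $\bar B$.

Let $\theta$ satisfy (20) with $(h,L)=(1,L_1)$, and let $\theta'$ satisfy it with $(h,L)=(L_1+1,L_2)$. Both residuals are at most $R/\Lambda^2$. Put $\gamma\triangleq\sqrt N\log^{3/2}T/\Lambda$. By Azuma's inequality, w.o.p., for all $s\le T$,
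$$|w[s]-\theta^\top\phi[s]|\le CR\gamma,\qquad\Big|w[s]-\sum_j\theta'_jz[s-j]\Big|\le CR\gamma/\Lambda.\tag{21}$$

Fix $t$. Let $\Delta\triangleq b[t]-\theta$ and $V\triangleq L_2R^2I+\sum_s\phi[s]\phi^\top[s]$, with $s$ ranging over the window in (6). Then
$$V\Delta=\sum_s\phi[s]\big(w[s]-\theta^\top\phi[s]\big)+\sum_s\phi[s]\zeta[s]-L_2R^2\theta.$$
In the norm $\|\cdot\|_{V^{-1}}$, the first and last terms are at most $C\sqrt{L_2}R\gamma$. By F2, the middle term is w.o.p. at most $CR\sqrt{L_1\log T}\le C\sqrt{L_2}R\gamma$. Hence $\|\Delta\|_V\le C\sqrt{L_2}R\gamma$ and $\|\Delta\|\le C\gamma$.

The second bound in (21) gives
$$\phi[t]=\sum_j\theta'_j\phi[t-j]+(\zeta[t-i])_{i=1}^{L_1}+r,\qquad\|r\|\le CR\gamma.$$
Consider the inner product of $\Delta$ with each term.

- Every $t-j$ lies in the training window, so the first product is at most $\|\theta'\|\|\Delta\|_V\le CR\gamma\sqrt{N\log T}$.
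- The vector $\Delta$ is determined at time $t-L_1-1$, so Azuma's inequality bounds the second product by $CR\gamma\log T$ w.o.p.
- The third product is at most $CR\gamma^2$.

Adding the first bound in (21),
$$|w[t]-p[t]|\le CR\gamma\sqrt N\log T\le C\bar B/\sqrt{\log T}\le\bar B.$$
A union bound over $t$ and the nodes completes the proof. ∎

## Appendix C: Proof of Lemma 3

Suppose that $\|A'-A\|_F\le2\ell^{-k-1}$. The identity $F'^j=F^j+\sum_{i<j}F^{j-1-i}(F'-F)F'^i$ gives $\|F'^j\|\le C(j+1)^{k-1}$ for $j\le\ell+1$.

Let $\mathcal D(A')$ map a path on the window, started from rest, to its innovations. This map is affine in $A'$, has norm at most $C$, and has an inverse of norm at most $\Lambda^c$. Hence the covariance of any set of observed entries in the window lies between $I/C$ and $\Lambda^cI$. The derivatives up to order three of this covariance, of its inverse, and of $\mathcal D^{-1}$ are bounded by $\Lambda^c$.

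*Part (a).* Let $\bar g[s]\triangleq F^{s-t+\ell}g[t-\ell]$ and $\bar y[s]\triangleq A\bar g[s]$ be the noiseless continuation under the true model. Let $\bar o$ collect the entries of $\bar y$ at observed positions. Under $(A',g[t-\ell])$, the mean path is
$$\bar y+\mathcal D^{-1}(A')f,\qquad f[s]\triangleq(A'-A)\bar g[s].$$
Thus $\lambda_t$ is quadratic in $(f,o-\bar o)$, while $\nu_t-\bar o[t]$ and $\mu_t-\bar y[t]$ are linear in it. The coefficients depend only on $A'$ and the masks, and they and their derivatives are bounded by $\Lambda^c$.

Now $\|o-\bar o\|\prec1$. Also $\|\Gamma_t^{-1/2}\bar g[s]\|\prec1$, because $\mathrm{Cov}(\bar g[s])\preceq\Gamma_t$. Therefore $\|H\|_F+\|H\bar g[s]\|\prec\|H\|_t$ simultaneously for all $H$. The chain rule proves (a).

*Part (c).* At $A'=A$, the same representation gives
$$\Sigma_t^{-1/2}\partial_H\nu_t=U_t(H)+\sum_{j=0}^\ell\Xi_{t,j}HF^jg[t-\ell].\tag{22}$$
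Here $U_t(H)$ is linear in $H$ and linear in the noises $(u,\epsilon)$ of the window. Its coefficients, the matrices $\Xi_{t,j}$, and the second term of (8) are time-invariant functions of the masks in the window.

The state $g[t-\ell]$ is centered, is independent of these noises and masks, and has covariance $\Gamma_{t-\ell-1}$. Taking expectations in (8) proves (c), with $\mathcal R(H)=\mathbb E\|\sum_j\Xi_{t,j}HF^jE\|_F^2$.

*Part (b).* The conditional mean of $y[t]$, with or without $o[t]$, is affine in $x$. Let $\Psi(A')$ be the coefficient of $x$ in either case. We show that $\Psi$ and its derivative are negligible at each fixed $A'\in\mathcal U$. As in the classical theory of filter stability, the proof combines observability with controllability.

Consider a stretch $[s,s+\Lambda)$. Let $r_{j,n}^\top$ be the $n$-th row of $A'F'^j$, and define
$$V_j\triangleq\tfrac14\Lambda^{-2k}I+\sum_{i<j}\sum_nm_n[s+i]\,r_{i,n}r_{i,n}^\top.$$
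Call $j$ *bad* if $\|r_{j,n}\|_{V_j^{-1}}>1$ for some $n$. At a bad index, $\det V_j$ at least doubles with conditional probability at least $\rho$. It can double at most $CN\log T$ times. Since $\rho\Lambda\ge N\log^3T$, Chernoff's bound shows that, w.o.p., at most $\Lambda/(4P)$ indices are bad.

There are then $P$ consecutive indices $j,\dots,j+P-1$ that are not bad. Each entry of $F'^{j+P}x$ is at most $\|x\|_{V_\Lambda}$ in magnitude, so
$$\|F'^\Lambda x\|^2\le\Lambda^{2k}\|x\|_{V_\Lambda}^2\quad\forall x.\tag{23}$$

Next, $\Psi x$ is the final value $f[t]$ of the path $f$, with states $g_f$ and $g_f[t-\ell]=x$, that minimizes $\mathsf E(t-\ell)$, where
$$\mathsf E(s)\triangleq\sum_{i=s}^t\Big(\|f[i]-A'g_f[i]\|^2+\sigma^{-2}\|m[i]\odot f[i]\|^2\Big).$$
If $\sigma=0$, the last term is read as a constraint. If $o[t]$ is not used, set $m[t]=0$.

Comparing with the path that vanishes from time $s$ on gives $\mathsf E(s)\le C\|g_f[s]\|^2$. On a stretch, split $f$ into its free and forced responses. The forced state has squared norm at most $C\Lambda^{2k-1}(\mathsf E(s)-\mathsf E(s+\Lambda))$. Applying (23) to the free response and using $\sigma\le\Lambda$,
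$$\|g_f[s+\Lambda]\|^2\le\tfrac12\|g_f[s]\|^2+\beta\big(\mathsf E(s)-\mathsf E(s+\Lambda)\big),\qquad\beta\triangleq C\Lambda^{4k}.$$
Thus $\|g_f[s]\|^2+\beta\,\mathsf E(s)$ contracts by the factor $1-1/(C\beta)$ on each of the $\ell/\Lambda=\Lambda^{4k+2}$ stretches. Hence $\|\Psi(A')\|\le e^{-\Lambda^2/C}$ w.o.p.

The same bound holds at the $N^2P$ points obtained by moving one coordinate of $A'$ by $e^{-\Lambda}$. The second derivatives of $\Psi$ are at most $\Lambda^c$, so finite differences show that $\nabla\Psi(A')$ is negligible.

The first assertion of (b) follows by conditioning on $\mathcal F_{t-\ell-1}$, since $x$ enters $\nu_t$ and $\mu_t$ only through $\Psi x$ and does not enter $\Sigma_t$.

For the second assertion, let $\tilde g$ and $\Pi$ be the posterior mean and covariance of $g[t-\ell]$ given all observations up to time $t-1$, or up to time $t$ for the filter. By the Markov property, the exact conditional mean of $y[t]$ differs from the local one by $\Psi(\tilde g-g[t-\ell])$. The covariances differ by $\Psi\Pi\Psi^\top$. The covariance of all observations lies between $I/C$ and $T^CI$, so $\tilde g$, $\Pi$, and their derivatives at $A$ are tame. Both differences and their derivatives are therefore negligible. ∎

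## Appendix D: Proofs of Lemmas 4–6

*Lemma 4.* Fix $H$ with $\|H\|_M=1$. Given $\mathcal F_{s-M}$ and the masks, $X_s(H)$ is a constant plus $\|X+b\|^2$, where $X$ is centered Gaussian and $b$ is the contribution of the state $g[s-M+1]$. For $J^\circ_s$, this follows from (8) and (22). With $b$ set to zero and the masks averaged out, the law is that of $X_M(H)$, which is tame and $\prec1$. By F3,
$$\mathbb E\big[\min(X_s(H),\Lambda^c)\,\big|\,\mathcal F_{s-M}\big]\ge\mathbb EX_M(H)-T^{-1}.$$
Apply Azuma's inequality to the truncated variables in each residue class modulo $M$. This proves the claim for the fixed $H$, with failure probability at most $Te^{-\Lambda^4}$.

The unit sphere of $\|\cdot\|_M$ has a $T^{-C}$-net with at most $e^{CN^2\log T}\le e^{C\Lambda^2}$ points. The quadratic forms involved are polynomially bounded in $T$ w.o.p. A union bound over a fine enough net extends the claim to all $H$. ∎

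*Lemma 5.* Let $\Phi\triangleq\sum_{s\le t}g[s]g^\top[s]$. Lemma 4 with $M=\lceil t/\Lambda^{c'}\rceil$ and $c'$ large, together with Lemma 1(b), gives $\Phi\succeq\Lambda^{-c}t\,\Gamma_t$ w.o.p.

For $s\le t$, the entries of $\Gamma_t^{-1/2}g[s]$ and $u[s]$ are tame and $\prec1$. By Lemma 2 and clipping, so are those of $\xi[s]$ and $\chi[s]$. Thus (10) and F1 give
$$\|\Gamma_t^{-1/2}(\hat\Phi[t]-\Phi)\Gamma_t^{-1/2}\|\prec\sqrt t,\qquad\Big\|\sum_{s\le t}Y[s]\Gamma_t^{-1/2}\Big\|_F\prec\sqrt t.$$
Since $\bar A[t]-A=(\sum_{s\le t}Y[s])\hat\Phi^{-1}[t]$, we obtain $\|\bar A[t]-A\|_t\prec t^{-1/2}$ for $t\ge\Lambda^c$. By Lemma 1(b), the delay of $\ell+1$ instants costs only a constant factor. ∎

*Lemma 6.* Define
$$\eta_j\triangleq\log\det G_{j+1}-\log\det G_j\ge0,\qquad X_j\triangleq\Sigma^{1/2}G_{j+1}^{-1}\Sigma^{1/2}.$$
Suppose first that $\mathsf F$ is invertible. The identity $G_{j+1}-\Sigma=\mathsf FG_j\mathsf F^\top$ gives $\det(I-X_j)=(\det\mathsf F)^2e^{-\eta_j}$. For $j<t$, concavity of $\log\det$ yields
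$$\alpha\,\mathrm{tr}(G_{j+1}^{-1}-G_t^{-1})\le\mathrm{tr}(X_j-X_{t-1})\le\log\frac{\det(I-X_{t-1})}{\det(I-X_j)}=\eta_j-\eta_{t-1}\le\eta_j.$$
The inequality between the outer terms extends to singular $\mathsf F$ by continuity.

Since $\sum_{1\le j<M}\eta_j\le Cn\log T$, some $j<M$ has $\eta_j\le Cn\log T/M$. The claim follows from $G_M^{-1}\preceq G_{j+1}^{-1}$. ∎

## Appendix E: Proof of Theorem 3

The construction hides white components under slow traveling waves, and places the unknown edges between these components.

*Step 1: the models.* Let $P=1$, $r\triangleq2k-1$, and $\vartheta\triangleq1-\delta$. Let $\mathcal X$ be the set of points of the torus $(\mathbb R/2\pi\mathbb Z)^{2r+1}$ whose coordinates are multiples of $2\pi/(2r+3)$. Identify $\mathbb R^{\mathcal X}$ with the real trigonometric polynomials of degree at most $r+1$ in each variable. Let $R_\omega$ subtract the mean and then map $f$ to $f(\cdot+\omega)$. It annihilates constants and is orthogonal on their complement.

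A *cell* consists of $k$ layers, each a copy of $\mathcal X$, with transition matrix
$$A_\omega\triangleq\vartheta(I_k+\mathsf S)\otimes R_\omega,$$
where $\mathsf S$ has ones on its superdiagonal and zeros elsewhere. Let $q$ be the unit vector that is constant on layer 1 and zero elsewhere. Then $A_\omega q=0$ and $q^\top A_\omega=0$.

Each entry of $R_\omega$ is a nonzero trigonometric polynomial in $\omega$. Hence all entries exceed $1/C$ in magnitude on a set of $\omega$ of normalized measure at least $1/2$. For each cell, draw $\omega$ independently and uniformly from that set, and reveal it to the estimator.

Take $N'\triangleq\lfloor N/(2k|\mathcal X|)\rfloor$ source cells and $N'$ target cells, and give the remaining nodes zero coefficients. For $\|\Theta\|\le1/2$, let
$$A_\Theta\triangleq\mathrm{blockdiag}(A_\omega)+\sum_{i\ \rm target}\ \sum_{j\ \rm source}\Theta_{ij}q_iq_j^\top.$$
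With $Z=\mathrm{blockdiag}(\vartheta\,\mathsf S\otimes R_\omega)$ and $B=A_\Theta-Z$, condition (2) holds with $K=1$.

For $P>1$, append zero matrices. To verify (2), let $\Pi$ be the orthogonal projector onto the vectors supported on the cells that have zero mean on every layer. On its range, $A_\Theta$ has a bounded inverse. For $x$ in that range, put $\mathsf Lx\triangleq(x,A_\Theta^{-1}x,\dots,A_\Theta^{1-P}x)$.

The bounded matrices $\tilde Z\triangleq\mathsf LZE^\top$ and $\tilde\Pi\triangleq\mathsf L\Pi E^\top$ commute with $F$ and with each other, and $\tilde Z^k=0$. Moreover,
$$(F-\tilde Z)^j\tilde\Pi=\mathsf LB^j\Pi E^\top,\qquad(F-\tilde Z)^j(I-\tilde\Pi)=F^j(I-\tilde\Pi).$$
The last matrix vanishes for $j>P$, because $A_\Theta^2(I-\Pi)=0$. Thus (2) holds with some $K_0(P,k)$.

*Step 2: interpolating paths.* Consider one cell with $\Theta=0$. The *input* of a path $f$ with $f[0]=0$ is $f[t]-A_\omega f[t-1]$. Its *energy* $\mathsf E(f)$ is the sum of the squared norms of the input.

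Fix a site $\iota=(t_\iota,x_\iota)$ in layer 1, and let $\bar L\triangleq\lfloor\min(t_\iota,1/(\rho+\delta))\rfloor$. Let $L$ be the largest integer in $[0,\bar L]$ such that the window $|t-t_\iota|<L$ contains at most $r$ observed sites of the cell other than $\iota$. We construct a path $f_\iota$ that equals one at $\iota$ and zero at all other observed sites. It does not depend on the mask at $\iota$.

If $L<8k$, let $f_\iota$ be the indicator of $\iota$. Its energy is at most $C$.

Otherwise, list the positions $(t_j,x_j)\ne(t_\iota,x_\iota)$ that are observed in the window, in any layer. Put $\eta_j\triangleq x_j-x_\iota+(t_j-t_\iota)\omega$. Let $l_j$ be the coordinate that maximizes $|1-e^{\mathrm i\eta_{j,l}}|$, and let $\Delta_j$ be the maximum. Define
$$\mathsf W(x)\triangleq\mathrm{Re}\Big[e^{\mathrm ix^{(1)}}\prod_j\frac{e^{\mathrm ix^{(l_j)}}-e^{\mathrm i\eta_{j,l_j}}}{1-e^{\mathrm i\eta_{j,l_j}}}\Big],$$
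where $x^{(l)}$ is the $l$-th coordinate of $x$. This polynomial has zero mean and degree at most $r+1$. It satisfies $\mathsf W(0)=1$ and $\mathsf W(\eta_j)=0$.

If $t_j=t_\iota$, then $\Delta_j\ge1/C$. Otherwise, $\Pr_\omega(\Delta_j\le s)\le2s^{2r+1}$. Consequently,
$$\mathbb E_\omega\sup_x\mathsf W^2(x)\le1+\sum_j\mathbb E_\omega(2/\Delta_j)^{2r}\le C.$$

Fix a smooth function $\varphi$ that is supported on $[-1/2,1/2]$ and equals one on $[-1/4,1/4]$. Set $\varphi_1[t]\triangleq\varphi((t-t_\iota)/L)$ and $\varphi_{l+1}[t]\triangleq\varphi_l[t+1]-\varphi_l[t]$. On layer $l$, define
$$f_\iota[t](x)\triangleq\vartheta^{t-t_\iota}\varphi_l[t]\,\mathsf W\big(x-x_\iota+(t-t_\iota)\omega\big).$$
This path has the required values, since $\varphi_l[t_\iota]=0$ for $l\ge2$. Its input is supported in the window and vanishes in layers $l<k$. In layer $k$, the input is at most $CL^{-k}\sup|\mathsf W|$ in magnitude, because $\vartheta^{-L}\le4$.

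In both cases, therefore, $\mathbb E_\omega\mathsf E(f_\iota)\le C(1+L)^{-r}$. For $1\le j\le\bar L$, a union bound gives $\Pr(L<j)\le(C\rho j)^{r+1}$. Summation by parts yields
$$\mathbb E\,\mathsf E(f_\iota)\le C\big[(1+\bar L)^{-r}+\rho^{r+1}\bar L\big]\le C\big[(\rho+\delta)^r+t_\iota^{-r}\big].\tag{24}$$

*Step 3: information about the white components.* Let $\Sigma_0$ be the covariance of the observations of the cell, given the masks and $\omega$. Let $U$ map a scalar sequence $s[t]$ to the observed entries of $q\,s[t]$. Any path $f$ whose observed entries are $Us$ satisfies $\|Us\|_{\Sigma_0^{-1}}^2\le\mathsf E(f)$. Choose
$$f=|\mathcal X|^{-1/2}\sum_\iota s[t_\iota]f_\iota,$$
where the sum is over the observed sites of layer 1.

At any time $t$, at most $C$ of these paths have nonzero input. This is clear for the indicator paths. Among the other paths that are active at $t$ and have $t_\iota\le t$, the window of the earliest one contains the sites of all the rest. So there are at most $r+1$ of them, and the same holds for $t_\iota>t$.

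By the Cauchy–Schwarz inequality and (24),
$$U^\top\Sigma_0^{-1}U\preceq\mathrm{diag}(\pi[t]),\qquad\mathbb E\pi[t]\le C\rho\big[(\rho+\delta)^r+t^{-r}\big],$$
where $\pi[t]$ is $C$ times the sum of $\mathsf E(f_\iota)$ over the observed layer-1 sites at time $t$. If $\sigma^2\ge(\rho+\delta)^{-r}$, use instead $\Sigma_0\succeq\sigma^2I$, which gives a diagonal bound with $\mathbb E\pi[t]=\rho/\sigma^2$. Since $T\ge v^2$, in either case
$$\sum_{t\le T}(\mathbb E\pi[t])^2\le C\rho^2T/v^2.\tag{25}$$
The sequences $\pi$ of different cells are independent and identically distributed.

*Step 4: divergence.* From now on, $U$, $\Sigma_0$, and $\pi$ refer to all cells together. Under $A_\Theta$, the components $s_i[t]\triangleq q_i^\top y[t]$ are independent of the orthogonal part of the signal, whose law does not involve $\Theta$. The sources are white, and the targets satisfy $s_{\rm tgt}[t]=\Theta s_{\rm src}[t-1]+\text{white noise}$.

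Let $V_\Theta$ be the covariance of all these components, and let $V_*$ be its diagonal. The latter depends only on the row norms of $\Theta$. We have $I\preceq V_*\preceq\frac54I$ and $V_\Theta\succeq\frac14I\succeq\frac15V_*$.

The observations have covariance $\Sigma_\Theta=\Sigma^\perp+UV_\Theta U^\top$, where $\Sigma^\perp$ does not depend on $\Theta$. Define $\Sigma_*$ in the same way from $V_*$. Then $\Sigma_*\succeq\Sigma_0$ and $\Sigma_\Theta\succeq\Sigma_*/5$. Since $x-\log(1+x)\le Cx^2$ for $x\ge-4/5$,
$$\mathrm{KL}\big(\mathcal N(0,\Sigma_\Theta)\,\|\,\mathcal N(0,\Sigma_*)\big)\le C\|\Sigma_*^{-1/2}U(V_\Theta-V_*)U^\top\Sigma_*^{-1/2}\|_F^2\le C\sum_{i\ne j}\pi_i\pi_j(V_\Theta)_{ij}^2,$$
where $i$ and $j$ now range over cell–time pairs.

The nonzero off-diagonal entries of $V_\Theta$ are entries of $\Theta$ at lag one and of $\Theta\Theta^\top$ at lag zero. They always join different cells. By independence and (25), the divergence averaged over the masks and $\omega$ satisfies
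$$\mathbb E\,\mathrm{KL}\le C\|\Theta\|_F^2\,\rho^2T/v^2.\tag{26}$$

*Step 5: Fano's inequality.* For (a), at least half of the $N'\times N'$ sign matrices have spectral norm at most $C\sqrt{N'}$. A greedy selection among them gives $e^{N'^2/C}$ matrices that pairwise differ in at least $N'^2/4$ entries. Scale them by $\kappa v/(\rho\sqrt T)$, where $\kappa$ is a small constant.

Since $T\ge Nv^2/\rho^2$, the scaled matrices satisfy $\|\Theta\|\le1/2$. They have equal row norms and so share one reference law. By (26), the mutual information between $\Theta$ and the data is at most $C\kappa^2N'^2$. For small $\kappa$ and $N\ge N_0$, Fano's inequality gives an error probability of at least $1/2$. As $\|A_\Theta-A_{\Theta'}\|_F=\|\Theta-\Theta'\|_F$, part (a) follows.

For (b), let $\Theta$ have a single nonzero entry, equal to $\kappa(v/\rho)\sqrt{\log N/T}$, at one of the $N'$ positions of its first row. These models have distinct graphs, bounded in-degrees, and nonzero coefficients of the stated size. They also share one reference law. By (26), the mutual information is at most $C\kappa^2\log N$, and Fano's inequality again gives an error probability of at least $1/2$. ∎
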